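# How Large Must a Nash Equilibrium Approximator Be? A Tight Bound for Norm-Bounded Networks of Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a network of limited depth must be to predict $\epsilon$-approximate Nash equilibria of $m\times m$ bimatrix games, for a small constant $\epsilon$. The networks use softmax attention, max pooling, and arbitrary units of polylogarithmic fan-in and Lipschitz constant. First, we give an explicit distribution of games on which every such network of depth at most $c\log m/\log\log m$ needs size $m^{\Omega(\log m)}$, where $c>0$ is a small constant. The proof uses no complexity assumption. Second, we show that depth five and size $m^{O(\log m)}$ suffice for every distribution. Throughout this range of depths, exhaustive search is therefore optimal up to the constant in the exponent. The lower bound also holds for Boolean circuits of unbounded fan-in, where extending it to every constant $c$ would separate NP from NC$^1$. With a sufficiently large constant number of players, it holds for any fixed $\epsilon<1$.

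## 1 Introduction

A Nash equilibrium (NE) is a strategy profile from which no player gains by deviating alone. In an $\epsilon$-NE, no such deviation gains more than $\epsilon$. Finding an NE is PPAD-complete already for two players [5]. For constant $\epsilon$ and $m$ actions per player, exhaustive search over strategies of logarithmic support finds an $\epsilon$-NE in time $m^{O(\log m)}$ [17]. Rubinstein [23] showed that this is nearly optimal for small $\epsilon$, assuming the exponential time hypothesis for PPAD.

When many games must be solved, one can instead train a network that maps payoffs to strategies. Duan et al. [8] proved that Lipschitz classes of such *NE approximators* are agnostic PAC learnable. Their guarantee compares the learned approximator with the best member of its class. They left open whether a class of limited complexity can be *realizable*, that is, whether its best member can actually solve the games. If it cannot, no amount of data will help.

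We answer this question for norm-bounded networks of up to nearly logarithmic depth. Such a network may use attention and max pooling of any fan-in. Its other units are arbitrary, but have fan-in and Lipschitz constant at most $B$. Our results are as follows.

- **Lower bound (Theorem 5.8).** There are constants $\epsilon_0,c>0$ and an explicit distribution of $m\times m$ games with the following property. For large $m$, every network of depth at most $c\log m/\log(B\log m)$ and size at most $m^{c\log m}$ has expected loss above $\epsilon_0$.
- **Matching upper bound (Theorem 5.9).** For every fixed $\epsilon>0$ and every distribution of bimatrix games, some network of depth five and size $m^{O(\log m)}$, with $B=O(\log^2m)$, has expected loss at most $\epsilon$.
- **Extensions (Section 6).** The lower bound holds for Boolean circuits of depth $c\log m/\log\log m$. It also holds at any fixed loss below one, given a large enough constant number of players.

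The lower bound is an unconditional counterpart of Rubinstein's theorem for parallel computation. It applies to approximators that read the whole game and are tailored to the distribution.

The main difficulty is that an equilibrium always exists. Hiding one equilibrium is therefore not enough, and all the others must be removed. We build games whose approximate equilibria all lie at the end of a long path of planted bicliques. The start of the path is public, so the planted structure is not hidden in the usual sense, and a sequential algorithm may follow it. We show that each gate of a shallow circuit behaves as if the path had been cut somewhere. Beyond a cut, the path is hidden.

Section 2 discusses earlier work, and Sections 3 and 4 fix the game and learning models. Section 5 develops the main results, Section 6 applies them, and Section 7 concludes.

## 2 Related Work

**Data-driven approaches.** Duan et al. [8] bound the estimation error of NE approximators, whereas we study their approximation error. Marris et al. [19] and Liu et al. [18] design approximators from pooling, attention and small local networks. These operations motivate our model, but we require neither equivariance nor weight sharing.

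**Conditional hardness.** Rubinstein [23] proves a time lower bound of $m^{\log^{1-o(1)}m}$ under the exponential time hypothesis for PPAD. Golowich [10] studies the dependence on $\epsilon$, also conditionally. Deng et al. [7] amplify hardness to every $\epsilon<1$ by adding players, and we use their reduction in Section 6. Hazan and Krauthgamer [14] use a planted clique to hide an equilibrium of high welfare. Their reduction does not hide every equilibrium.

**Unconditional lower bounds.** Quasi-polynomial bounds are known for oblivious algorithms [6] and for sum-of-squares relaxations with oblivious rounding [16]. Both models restrict how candidate solutions may depend on the game. Query and communication bounds, such as [11], cannot exceed the length of the input.

**Techniques we build on.** Our path game adapts the forward and backward flows of Hirsch, Papadimitriou and Vavasis [15]. Paths with verifiable but hidden vertices underlie the cryptographic hardness of PPAD [3]. We spread strategies with a gadget in the style of Althöfer [1].

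Circuit lower bounds for small cliques were proved by Beame [2] and, with an exponent independent of the depth, by Rossman [22]. Lemma 5.5 adapts Rossman's argument. The additional step is to pass from a cut path to an uncut one. Restriction methods were applied to hard attention by Hahn [12]. To handle soft attention we use multilevel Monte Carlo estimation [9].

## 3 Game Theory Preliminaries

**Normal-form games.** A game has $n$ players, each with $m$ actions, and payoff functions $u_i:[m]^n\to[0,1]$. For a profile $\sigma=(\sigma_1,\dots,\sigma_n)$ of independent mixed strategies, $u_i(\sigma)$ is the expected payoff. When $n=2$, we call the players row and column.

**Nash approximation loss.** As in [8], let
$$\operatorname{NashApr}(\sigma,u)=\max_{i}\max_{a\in[m]}\big[u_i(a,\sigma_{-i})-u_i(\sigma)\big].$$
A profile is an $\epsilon$-NE if this loss is at most $\epsilon$. The loss is $2$-Lipschitz in $\sigma$ for the $\ell_1$-norm and $2$-Lipschitz in $u$ for the maximum norm [8].

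**Conventions.** We write $\log$ for the binary logarithm. Asymptotics are for $m\to\infty$, and all $o(1)$ terms are uniform over the networks and circuits considered. We use the Gumbel-max identity: if the $G_j$ are independent standard Gumbel variables, then $\arg\max_j(\theta_j+G_j)$ has law $\operatorname{softmax}(\theta)$.

## 4 Learning Framework

An NE approximator $h$ maps games to strategy profiles. Its risk under a distribution $\mathcal D$ is
$$L_{\mathcal D}(h)=\mathbb E_{u\sim\mathcal D}\operatorname{NashApr}(h(u),u).$$
A class is *$\epsilon$-realizable* if, for every $\mathcal D$, it contains an approximator of risk at most $\epsilon$.

**Definition 4.1 (Norm-bounded network).** Let $B\ge2$. A network of *gain* $B$ is a directed acyclic graph whose input nodes hold the payoffs. Every other node has one of three types.

- A *local node* applies any function that is $B$-Lipschitz in the maximum norm to at most $B$ earlier nodes. Constants are allowed.
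- A *max node* takes the maximum of any number of earlier nodes.
- An *attention node* takes any number of pairs $(\theta_j,v_j)$ of earlier nodes and returns $\sum_j\operatorname{softmax}(\theta)_j\,\bar v_j$, where $\bar v_j$ is $v_j$ clipped to $[-1,1]$.

Each player has one or more *logit vectors*, each consisting of $m$ nodes, and plays the average of their softmaxes. Inputs have depth zero, and any other node has depth one more than its deepest predecessor (depth one if it has none). The *size* counts nodes, edges and logit entries. For $d\ge1$, the class $\mathcal H(d,S,B)$ consists of the networks of depth at most $d$, size at most $S$ and gain $B$.

Local nodes cover Lipschitz activations, products of bounded activations, and small position-wise networks. Attention with constant scores computes weighted means. Hence a linear unit of any fan-in, with weights of $\ell_1$-norm at most $B$ and inputs in $[-1,1]$, takes three layers.

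Every node is $\max(B,3)$-Lipschitz in its predecessors. Thus $\mathcal H(d,S,B)$ is a Lipschitz hypothesis class, and it is agnostic PAC learnable by [8].

**Remark 4.2.** Dense layers with unrestricted norms are not covered. At constant depth they simulate threshold circuits, against which no superpolynomial lower bound is known for a problem in NP.

## 5 Theoretical Realizability Results

We first construct the hard games. We then convert networks into circuits and show that these circuits cannot locate an equilibrium. All proofs are in the Appendix.

### 5.1 A Game Solved Only at the End of a Path

Let $W=1000$ and $\kappa(x)=\max(0,1-x^2/W^2)$. The *path game* has times $0,\dots,T$, where $T\ge1$.

The row player's *moves* are $(\mathrm{fwd},t)$ and $(\mathrm{back},t)$ for each time $t$, together with a move $\mathrm{home}$ whose time is $t=0$. The column player's move is a time $t'$. Each move can be played in a *genuine* or a *fake* version, except that $\mathrm{home}$ is always genuine. Let $\chi=1$ if both actions are genuine, and $\chi=0$ otherwise. The row and column payoffs, not yet normalized, are
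$$R=\begin{cases}2\chi\,\kappa(t-1-t')-0.99&\text{for }(\mathrm{fwd},t),\\ \chi\,\kappa(t+1-t')&\text{for }(\mathrm{back},t),\\ 0.98&\text{for }\mathrm{home},\end{cases}\qquad C=\chi\,\kappa(t-t').\tag{1}$$

The column player follows the row player. The row player steps forward when the column strategy is genuine and concentrated, steps back when it is slightly less so, and otherwise goes home.

**Lemma 5.1.** For every $T\ge1$, in every $10^{-16}$-NE of the path game, the row player plays the genuine version of $(\mathrm{fwd},T)$ with probability at least $0.99$.

### 5.2 Hiding the Path

Fix $\eta=10^{-16}/40$ and $\epsilon_0=\eta^2/12$. We do not optimize constants. Given $m$, set
$$q=\lfloor m^{\eta/20}\rfloor,\qquad T=\lfloor q^{1/20}\rfloor,\qquad k=\lceil 20\eta^{-1}\ln q\rceil .$$

Each *layer* $t\in\{0,\dots,T\}$ has $k$ row slots and $k$ column slots, with *indices* $1,\dots,k$ on each side. Each slot contains $q$ vertices. A *link* joins every row slot to every column slot whose layer differs from its own by at most $W$. A *label* of a vertex assigns a symbol in $\{0,\dots,1/\eta-1\}$ to each link at its slot.

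We generate labels through the following independent choices.

1. Every vertex receives a uniformly random *background label*.
2. Every link receives a uniformly random *secret symbol*, except that links at row slots of layer $0$ receive $0$. Let $Y_\alpha$ be the label formed by the secret symbols at slot $\alpha$.
3. Every slot $\alpha$ receives a uniformly random vertex $\pi(\alpha)$ and a bit $z_\alpha$ with $\Pr[z_\alpha=0]=\eta$. If $z_\alpha=1$, the label of $\pi(\alpha)$ is replaced by $Y_\alpha$, and this vertex is *genuine*. All other vertices are *fake*.

Each row slot of layer $0$ also has an *anchor*, an extra genuine vertex with the all-zero label. Two vertices *match* if their slots are linked and their labels agree on that link. Genuine vertices in linked slots always match. The *targets* are the vertices $\pi(\alpha)$ in layer $T$.

The labels define a game. A row action consists of a move, an index $j$, a vertex $v$ and a set $Z\subseteq[k]$. The vertex lies in the row slot of index $j$ at the time of the move, and it must be the anchor if the move is $\mathrm{home}$. A column action similarly consists of a move, an index $j'$, a vertex $v'$ and a set $Z'$. Put
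$$\psi=\big(\mathbf 1[j'\in Z]-|Z|/k\big)-\big(\mathbf 1[j\in Z']-|Z'|/k\big).$$
Evaluate (1) with $\chi=\mathbf 1[v\text{ and }v'\text{ match}]$, and set
$$u_1=(3+\psi+\eta R)/6,\qquad u_2=(3-\psi+\eta C)/6 .$$

These payoffs lie in $[0,1]$, and each depends on at most two labels. For large $m$, each player has at most $(2T+3)kq2^k\le m$ actions. We duplicate actions to reach exactly $m$, and call the resulting distribution $\mathcal D_m$.

**Lemma 5.2.** With probability $1-o(1)$ over $u\sim\mathcal D_m$, in every $2\epsilon_0$-NE of $u$ the row player's vertex is a target with probability at least $0.99$.

### 5.3 From Networks to Selection Circuits

A *selection circuit* is an acyclic circuit whose nodes take values in arbitrary sets. It is built from three objects.

- A *candidate* is a pair of earlier nodes together with a function that assigns their values a score in $\mathbb R\cup\{-\infty\}$.
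- A *head* is a sequence of candidates of any length. It returns the position of the first candidate of highest score, along with the values of its two nodes.
- A *gate* applies an arbitrary function to the outputs of at most $K$ heads.

The size of the circuit counts gates and candidates. A head with one candidate simply reads earlier nodes.

**Lemma 5.3.** For every $h\in\mathcal H(d,S,B)$ and player $i$, there is a random selection circuit on the payoffs with $K=O(B^2(\log S+d))$, depth at most $4d+1$ and size at most $S^2K^{O(d)}$ that has the following property. On every game $u$, it outputs each action $a$ with probability at least $h_i(u)(a)/15$.

Estimating each attention node in one step would need $B^{\Theta(d)}$ heads, since later layers amplify errors. The proof instead refines all estimates gradually, so that later layers can start from coarse values.

### 5.4 Shallow Circuits Cannot Find the End of the Path

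A *decision list* is a sequence of conjunctions of literals, called terms, ending with the empty term. Its value is the position of its first satisfied term. Its width is the largest length of a term. A *$p$-random restriction* independently leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit.

We use the following form of the switching lemma.

**Lemma 5.4 (after Håstad [13] and Razborov [21]).** Let $p\le1/2$. After a $p$-random restriction, a decision list of width $w$ has decision-tree depth at least $r$ with probability at most $(16pw)^r$.

Now consider a selection circuit whose inputs are the labels. Suppose it has depth $D\ge1$, size $M$ and at most $K$ heads per gate, where
$$\log M\le c_1\log^2q,\qquad D\log(K\log q)\le c_1\log q\tag{2}$$
for a sufficiently small constant $c_1>0$. Set
$$s=\Big\lfloor\frac{\log q}{300\log(1/\eta)}\Big\rfloor .$$

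List the candidates of a gate head by head. Each nonempty prefix of this list defines a *partial gate*, which returns the outputs of the heads truncated to that prefix. A partial gate is a function of the preceding partial gate and two earlier nodes. The gate itself is a function of its last partial gate.

Once the background labels, the secret symbols and $\pi$ are fixed, every node is a function of the bits $z$. A *block* is the set of slots in $W$ consecutive layers among $1,\dots,T-1$. No link jumps over a block.

For a node or partial gate $g$ and a block $b$, keep the bits before $b$ at their sampled values and set the bits in $b$ to zero. Write $g^b$ for the resulting function of the bits after $b$. It describes $g$ when the path is cut at $b$.

**Lemma 5.5 (A cut path is hidden).** Assume (2). With probability $1-o(1)$, every $g^b$ depends on at most $s$ variables. Moreover, for each fixed gate $g$ and block $b$, the function $g^b$ is constant with probability $1-o(1)$.

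The next lemma will supply a cut that a given gate does not notice. Call a set of variables *pivotal* for a decision list at an input if setting them all to zero changes the value of the list.

**Lemma 5.6 (Few cuts are noticed).** Consider a decision list of width at most $w$, where $w\ge1$. Suppose its variables are independent, are each zero with probability $\eta$, and are partitioned into blocks. For every integer $r\ge1$, with probability at least $1-2^{1-r}$, fewer than $w+\lceil32wr\eta^{-w}\rceil$ blocks are pivotal.

**Theorem 5.7.** A selection circuit on the labels that satisfies (2) outputs a target with probability $o(1)$.

### 5.5 The Size of Realizable Classes

Combining Lemmas 5.2 and 5.3 with Theorem 5.7 gives the main result.

**Theorem 5.8 (Lower bound).** There is a constant $c>0$ such that the following holds for all large $m$. If
$$d\log(B\log m)\le c\log m\qquad\text{and}\qquad S\le m^{c\log m},\tag{3}$$
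then every $h\in\mathcal H(d,S,B)$ has $L_{\mathcal D_m}(h)>\epsilon_0$. Moreover, with probability $1-o(1)$ over $u\sim\mathcal D_m$, the strategy $h_1(u)$ is at total variation distance at least $0.98$ from the row strategy of every $2\epsilon_0$-NE.

For the converse, we implement the search of Lipton, Markakis and Mehta [17] using the exponential mechanism [20].

**Theorem 5.9 (Upper bound).** Fix $n\ge2$ and $\epsilon\in(0,1)$. For $n$-player games, $\mathcal H(5,S,B)$ is $\epsilon$-realizable for some $S=m^{O(\log m)}$ and $B=O(\log^nm)$.

For example, take $n=2$, a fixed $\epsilon\in(0,\epsilon_0]$ and $B=\log^3m$. At every depth
$$5\le d\le \frac{c\log m}{4\log\log m},$$
the smallest $S$ for which $\mathcal H(d,S,B)$ is $\epsilon$-realizable is $m^{\Theta(\log m)}$. The constants in the exponent do not depend on $d$.

## 6 Applications

**Learning and warm starts.** Theorem 5.8 applies to every member of the class. It therefore holds for any training procedure and any number of samples, including samples labeled with equilibria. Its second assertion shows that, on $\mathcal D_m$, such a network cannot even give a solver a starting point close to an equilibrium.

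**Boolean circuits.** Theorem 5.7 does not use continuity, so it also applies to discrete computation.

**Corollary 6.1.** Write payoffs and probabilities in binary with $\Theta(\log m)$ bits. There is $c>0$ such that the following holds for large $m$. Any circuit of unbounded fan-in AND, OR and NOT gates that has depth at most $c\log m/\log\log m$ and finds an $\epsilon_0$-NE of every $m\times m$ game has size at least $m^{c\log m}$.

Every NC$^1$ function has polynomial-size circuits of this kind of depth $O(\log m/\log\log m)$ [4]. Finding an $\epsilon_0$-NE is an NP search problem. Hence a superpolynomial bound for every constant multiple of our depth would show that NP is not contained in nonuniform NC$^1$.

**Loss close to one.** The constant $\epsilon_0$ is tiny, but additional players amplify it. The following properties are those of the construction and recovery map of Deng et al. [7, Theorem 1.1 and Sections 2.3–2.4]. Only Corollary 6.3 depends on them.

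**Lemma 6.2 ([7]).** For all $\delta,\epsilon\in(0,1)$ there are constants $n,t,\rho$ as follows. Every bimatrix game $u$ with pure profile set $A$ determines an $n$-player game $u'$ with payoffs in $\{0,1\}$ and action sets $A^t$, such that:

1. The payoffs of $u'$ at a pure profile are a fixed function of the entries of $u$ whose row and column both occur in that profile.
2. Let $\sigma$ be an $\epsilon$-NE of $u'$, and let $P_\ell$ be the $\ell$-th marginal of $\frac1n\sum_i\sigma_i$. For some $\ell\le t$, there is a distribution $Q\le\rho P_\ell$ on $A$ whose two marginals form a $\delta$-NE of $u$.

**Corollary 6.3.** For every $\epsilon\in(0,1)$ there are $n$ and $c>0$ such that, for all large $m$, some distribution of $n$-player games gives risk above $\epsilon$ to every network satisfying (3).

## 7 Conclusion

Norm-bounded NE approximators are learnable in the agnostic sense. Up to nearly logarithmic depth, however, they reach small loss on all distributions only at size $m^{\Theta(\log m)}$.

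The result is asymptotic, and it gives no lower bound on sequential running time. It remains open to find the largest loss at which it holds for two players, and to recover the factor $1/\epsilon^2$ in the exponent of the search bound.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 5.1

Delete from each strategy the actions that earn more than $10^{-8}$ below a best response, and renormalize. Each player loses mass at most $10^{-8}$. The payoff of a fixed action has range at most $2$. So in the new profile, every supported action is within $\xi=10^{-7}$ of a best response. It suffices to show that the new row strategy is supported on the genuine $(\mathrm{fwd},T)$.

Let $x(t)$ and $y(t)$ be the probabilities that the row and column player play a genuine action of time $t$. For integers $p$, put
$$f(p)=\sum_ty(t)\kappa(p-t),\qquad g(p)=\sum_tx(t)\kappa(p-t).$$
The genuine actions $(\mathrm{fwd},t)$, $(\mathrm{back},t)$ and $t'$ earn $2f(t-1)-0.99$, $f(t+1)$ and $g(t')$ respectively. We call $t-1$ and $t+1$ the *arguments* of the two row actions.

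**Step 1: all supported actions are genuine.** A supported row action earns at least $0.98-\xi$, so it is genuine. Unless it is $\mathrm{home}$, its argument $p$ has $f(p)\ge0.97$. For two such arguments $p,p'$,
$$0.06\ge(1-f(p))+(1-f(p'))\ge\min\Big(1,\frac{(p-p')^2}{2W^2}\Big),$$
because the last inequality holds against each pure column action. Thus the times of the supported row actions other than $\mathrm{home}$ differ by at most $350$.

Either these actions or $\mathrm{home}$ carry at least half the mass. Hence some column action earns at least $\kappa(350)/2>0.4$. Every supported column action is therefore genuine and has $g\ge1/3$.

**Step 2: the supports constrain each other.** Let $[a,b]$ and $[a',b']$ be the smallest intervals containing the supported row times and column times. For integers $x\ge1$ we have $\kappa(x-1)\ge(1+W^{-2})\kappa(x)$. So a step toward the opponent's interval from outside multiplies $f$ or $g$ by at least $1+W^{-2}$. For a supported action this gains at least $W^{-2}/3>\xi$. Consequently:

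- $a\le a'\le b'\le b$;
- a supported $(\mathrm{back},t)$ has $t\le\max(0,b'-1)$;
- a supported $(\mathrm{fwd},t)$ has $t\ge\min(T,a'+1)$.

**Step 3: some forward action is supported.** Otherwise Step 2 gives $b\le\max(0,b-1)$, so $b=b'=0$. Then $(\mathrm{fwd},1)$ earns $1.01$ while every supported row action earns at most $1$, a contradiction.

**Step 4: only forward actions are supported.** Let $(\mathrm{fwd},t)$ be supported, and put $\phi=f(t-1)$. Since $f$ is $2/W$-Lipschitz, $(\mathrm{back},t)$ earns at least $\phi-0.004$. Hence
$$2\phi-0.99\ge\phi-0.004-\xi .$$
It follows that $(\mathrm{fwd},t)$ earns at least $0.982-2\xi$, so $\mathrm{home}$ is not supported.

Now $b-a\le350$. On $[a,b]$ we therefore have $g(p)=\text{const}-(p-\mu)^2/W^2$, where $\mu$ is the mean row time. A supported column time satisfies $(t'-\mu)^2\le1/4+\xi W^2<1$, so $b'-a'\le1$. Then $(\mathrm{fwd},a')$ earns at least $2\kappa(2)-0.99>1+\xi$. No backward action can be supported.

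Step 2 now gives $a\ge\min(T,a+1)$, and hence $a=T$. ∎

### A.2 Proof of Lemma 5.2

Call a match *false* if one of its vertices is fake. With probability $1-o(1)$, the following two properties hold.

- **(a)** On each side of each layer, at most $2\eta k$ slots have $z_\alpha=0$.
- **(b)** For every choice of one row vertex and one column vertex of each index, from any layers, at most $2\eta k^2$ of the $k^2$ pairs are false matches.

By the Chernoff bound, (a) fails with probability at most $2(T+1)e^{-\eta k/3}=o(1)$.

For (b), condition on $\pi$, $z$ and the secret symbols. The linked pairs of a given choice use distinct links. The pairs are therefore false matches independently, each with probability at most $\eta$. There are at most $q^{4k}$ choices, so (b) fails with probability at most $q^{4k}e^{-\eta k^2/3}=o(1)$.

Assume (a) and (b), and take a $2\epsilon_0$-NE. Merging duplicate actions does not change its loss. In terms of the payoffs $\psi+\eta R$ and $-\psi+\eta C$, no deviation gains more than $\eta^2$.

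**The indices are nearly uniform.** Let $\Delta_1,\Delta_2$ be the total variation distances of the two index distributions from uniform. With a uniform index and the best set $Z$, the row player obtains $\mathbb E\psi=\Delta_2$. Likewise, the column player can obtain $\mathbb E[-\psi]=\Delta_1$. The ranges of $R$ and $C$ are at most $2$ and $1$. Adding the two equilibrium conditions gives
$$\Delta_1+\Delta_2\le2\eta^2+3\eta\le4\eta .$$

**The payoffs are nearly those of the path game.** Suppose first that both indices are exactly uniform. Draw one vertex for each index and side from its conditional distribution. The probability of a false match equals the expected fraction of false matches in this choice, which is at most $2\eta$ by (b). For any strategies with the index distributions of our equilibrium, it is therefore at most $6\eta$.

Project each action to its move, taken as genuine or fake according to its vertex. For such strategies, $\mathbb ER$ and $\mathbb EC$ are within $12\eta$ of the path-game payoffs of the projected strategies.

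**The projection is an approximate equilibrium.** Fix a player and a move. Let the player keep her index and set, but switch to this move and to the vertex $\pi(\alpha)$ of the appropriate slot (the anchor for $\mathrm{home}$). This leaves $\psi$ and the index distributions unchanged. It therefore raises $\mathbb ER$, or $\mathbb EC$, by at most $\eta$.

By (a), the new vertex is fake with probability at most $6\eta$, which costs at most $12\eta$ in the path game. So deviating to the genuine move in the path game gains at most $\eta+3\cdot12\eta<10^{-16}$. Fake actions are weakly dominated by their genuine versions. Lemma 5.1 thus applies to the projection, and genuine vertices of layer $T$ are targets. ∎

### A.3 Proof of Lemma 5.3

Let $\delta=1/(40B)$ and $K=\lceil C_0B^2(\log S+d)\rceil$, where $C_0$ is a large constant. For each network node $y$ of depth $\ell$ and each $0\le t\le d-\ell$, we build a circuit node $y^{(t)}$ of depth at most $4\ell+t$. We show that on each fixed game, with probability at least $1/2$, all these nodes satisfy
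$$|y^{(t)}-y|\le\delta^t.\tag{4}$$

For an input, let $y^{(t)}=y$. For a local or max node, apply its operation to the level-$(t+1)$ approximations of its predecessors. This takes one gate and preserves (4).

Now let $y$ be an attention node with pairs $(\theta_j,v_j)$. Condition on the randomness used for earlier nodes, and assume that they satisfy (4). Put
$$\mu=\operatorname{softmax}(\theta^{(0)}),\qquad w_j=\exp\big(\theta_j-\theta_j^{(0)}\big)\in[1/e,e].$$
Then $y=\mathbb E_\mu[w\bar v]/\mathbb E_\mu[w]$.

Let $g$ stand for either $w$ or $w\bar v$. For $0\le\tau\le t+1$, define $g_j^{(\tau)}$ by substituting $\theta_j^{(\tau)}$ and $v_j^{(\tau)}$ for $\theta_j$ and $v_j$, and clipping the exponent to $[-1,1]$. Then $|g_j^{(\tau)}-g_j|\le6\delta^\tau$. With $g^{(-1)}=0$, the differences $\Delta_j^\tau=g_j^{(\tau)}-g_j^{(\tau-1)}$ satisfy
$$|\Delta_j^\tau|\le12\delta^{\tau-1},\qquad\sum_{\tau=0}^{t+1}\Delta^\tau_j=g_j^{(t+1)} .$$
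Each difference is computed by one gate of depth at most $4(\ell-1)+\tau+1$.

Estimate $\mathbb E_\mu\Delta^\tau$ by the mean of $K^\nu$ independent samples, where $\nu=t+2-\tau\ge1$. One sample is one head, with candidates $(\theta_j^{(0)},\Delta_j^\tau)$ and scores $\theta_j^{(0)}+G_j$. The fresh Gumbel variables $G_j$ are hard-wired into the circuit. A $K$-ary tree with $\nu$ levels computes the mean, at depth at most $4(\ell-1)+t+3$.

By Hoeffding's inequality, the error of this mean exceeds $2^{-\nu}\delta^{t+1}$ with probability at most
$$2\exp\big(-(K\delta^2/4)^\nu/288\big)\le\frac1{4S(d+2)^2}.$$
The whole circuit uses at most $2S(d+2)^2$ such estimates. Thus all of them are accurate with probability at least $1/2$.

In that case, summing over $\tau$ estimates the numerator and the denominator of $y$ within $7\delta^{t+1}$ each. One further gate forms these sums, raises the denominator to $1/e$ if it is smaller, and divides. Since $|y|\le1$, the error is at most $14e\,\delta^{t+1}\le\delta^t$. This proves (4) at depth $4\ell+t$.

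Finally, choose one of player $i$'s logit vectors uniformly at random. One more head samples an action from the softmax of its level-$0$ approximation. Under (4), each logit is within $1$ of its true value, so each probability shrinks by a factor of at most $e^2$. The claim follows from $2e^2<15$.

There are at most $SK^{O(d)}$ gates and heads, and each head has at most $S$ candidates. This gives the size bound. ∎

### A.4 Proof of Lemma 5.4

We use Razborov's encoding. Given a restriction $\rho$, consider the decision tree that repeatedly visits the first term not yet falsified. If this term has no unset variable, the tree stops. Otherwise it queries all unset variables of the term.

Suppose some path makes at least $r$ queries, and keep its first $r$. Extend $\rho$ to $\rho'$ by giving each of these variables the value required by the term at which it was queried. For each variable, record its position in that term, its answer on the path, and whether it is the last kept query of that term. There are at most $(4w)^r$ records.

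The record and $\rho'$ determine $\rho$. Indeed, the first term not falsified by $\rho'$ is the first visited term, and the record identifies its queried variables. After these are reset to their answers, the first unfalsified term is the second visited term, and so on.

Since $\Pr[\rho]=(2p/(1-p))^r\Pr[\rho']\le(4p)^r\Pr[\rho']$, summing over $\rho'$ and the records proves the bound. ∎

### A.5 Proof of Lemma 5.5

Here and in A.7, let $r=\lceil\log^2q\rceil$. For small $c_1$ and large $q$, there are at most $q^{1/10}$ slots, and
$$M\le q^{s/20},\qquad(64Kr)^{D+1}\le q^{1/100},\qquad2^{3s}\le\eta^{-3s}\le q^{1/100},\qquad q^s\le2^{r/300}.\tag{5}$$

**Claim.** Fix a partial gate $g$, a block $b$, and a set $J$ of $j$ slots after $b$, with $1\le j\le3s$. Set all variables of $g^b$ outside $J$ to zero. The resulting function depends on every variable in $J$ with probability at most $q^{-j/5}$.

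*Proof of the claim.* Condition on the labels that this experiment gives to the vertices outside the slots of $J$. No link joins $J$ to a slot before $b$. So the secret symbols at $J$ are still uniform and independent, as are the background labels and $\pi$ on $J$.

The tuple $(Y_\alpha)_{\alpha\in J}$ is uniform subject to agreement on at most $j^2$ links. Its density relative to independent uniform labels is at most $\eta^{-j^2}\le q^{j/100}$. At the cost of this factor, we may assume that the $Y_\alpha$ are independent.

Give every vertex $v$ in the slots of $J$ two independent uniform labels, and let a bit $x_v$ select one of them. Once these label pairs are fixed, the circuit is a function of $x$. Its inputs have decision-tree depth at most one.

Suppose the nodes read by a head have decision trees of depth at most $Kr$. For each candidate and each consistent pair of leaves of its two trees, form the corresponding term. Sort these terms by decreasing score, and then by candidate position. The first satisfied term determines the output of the head. So the head is determined by a decision list of width at most $2Kr$.

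Apply a random restriction with $p=1/(64Kr)$. By Lemma 5.4, the head has decision-tree depth below $r$ except with probability $2^{-r}$. If this holds for all heads of a gate, the gate has depth at most $Kr$. After $D$ such rounds, $g$ has decision-tree depth at most $Kr$, except with probability $M2^{-r}$.

Apply one more restriction, with $p=q^{-1/2}(64Kr)^D$. By (5) and Lemma 5.4, the decision-tree depth of $g$ is now below $j$, except with probability $q^{-j/4}$. In that case $g$ depends on fewer than $2^j$ of the bits $x_v$.

Overall, each bit is free independently with probability $q^{-1/2}$. Each slot of $J$ therefore has at least $\sqrt q/2$ free vertices, except with total probability $je^{-\sqrt q/8}$.

Now choose $\pi(\alpha)$ uniformly among the free vertices of $\alpha$, or among all its vertices if none is free. Fill in the free bits uniformly. Take the selected labels as the background labels, and take the unselected label of $\pi(\alpha)$ as $Y_\alpha$. By symmetry, $\pi$ is uniform and independent of $x$ and of the label pairs. So this procedure generates the required distribution.

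Setting $z_\alpha=1$ amounts to flipping $x_{\pi(\alpha)}$. Dependence on all of $J$ thus requires every $\pi(\alpha)$ to be among the fewer than $2^j$ relevant vertices. Outside the failure events above, this has probability at most $(2^{j+1}/\sqrt q)^j$.

By (5), each of the four probabilities above is at most $q^{-j/4}$. The total, including the density factor, is at most $4q^{-j/4}q^{j/100}\le q^{-j/5}$. This proves the claim.

There are at most $q^{j/10}$ sets $J$ of size $j$. The probability that the event in the claim occurs for some $g$, $b$ and $J$ with $s<|J|\le3s$ is therefore at most
$$MT\sum_{j>s}q^{-j/10}=o(1).$$

Suppose it does not occur. Fix $b$ and proceed through the circuit in order. An input depends on at most one bit. A partial gate is a function of at most three earlier objects, so by induction its set $J$ of relevant variables has size at most $3s$. Setting its irrelevant variables to zero does not affect its dependence on $J$. Hence $|J|\le s$. Each gate inherits this bound from its last partial gate, which proves the first assertion.

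For the second assertion, apply the claim to the last partial gate of $g$ and all sets with $1\le|J|\le s$. The additional failure probability is at most $\sum_{j\ge1}q^{-j/10}=o(1)$. ∎

### A.6 Proof of Lemma 5.6

Let $z$ be the input and let $z'$ be an independent copy. Mark each block independently with probability $p=1/(32w)$. Call a block *sensitive* if replacing its part of $z$ by that of $z'$ changes the value of the list.

Suppose $z$ has at least $w+\lambda$ pivotal blocks, where $\lambda=\lceil32wr\eta^{-w}\rceil$. At most $w$ blocks meet the first satisfied term. Zeroing any other pivotal block makes an earlier term true. The bits of $z'$ in that block also make this term true with probability at least $\eta^w$, independently across blocks.

The number of marked sensitive blocks therefore dominates a binomial variable of mean $\lambda p\eta^w\ge r$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, given such a $z$, there are at least $r$ marked sensitive blocks with probability at least $1/2$.

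We can also generate $(z,z')$ differently. Draw two independent copies of every block, and let a uniform selector bit decide which copy belongs to $z$. For fixed copies, the list is a decision list of width at most $w$ in the selectors. Fixing the selectors of the unmarked blocks is a $p$-random restriction.

If $r$ marked blocks are sensitive, the restricted list has decision-tree depth at least $r$. By Lemma 5.4, this has probability at most $2^{-r}$. Comparing the two bounds proves the lemma. ∎

### A.7 Proof of Theorem 5.7

Let $N=\lfloor q^{1/25}\rfloor$. Starting from layer $1$, form $D+1$ consecutive *segments*, each made of $N$ disjoint blocks. Since $D\le\log q$, they end before layer $T$. Let $P_\ell$ be the set of slots up to the end of segment $\ell$, where $P_0$ is layer $0$.

Let $I_\ell$ be the following event: with the bits in $P_\ell$ fixed at their sampled values, every node of depth at most $\ell$ depends on at most $s$ of the remaining bits. The event $I_0$ always holds. Let $E$ be the event in the first assertion of Lemma 5.5. We show that, for $\ell<D$,
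$$\Pr[E\cap I_\ell\cap\neg I_{\ell+1}]\le2^{-r/2}.\tag{6}$$

Condition on the background labels, the secret symbols, $\pi$ and the bits in $P_\ell$. These determine whether $I_\ell$ holds. Assume that it does. The bits of segment $\ell+1$ are still independent.

Take a head of a gate of depth $\ell+1$, possibly truncated. Take also an assignment with at most $3s$ ones to the bits outside $P_{\ell+1}$. Each candidate of the head depends on at most $2s$ bits of the segment. Sorting the assignments to these bits by score, as in A.5, shows that the head is determined by a decision list of width at most $2s$.

By Lemma 5.6 and (5), at most $q^{1/100}$ blocks of the segment are pivotal for this list, except with probability $2^{1-r}$. There are at most $M(q^{1/10}+1)^{3s}\le q^s$ choices of head and assignment. So the bound holds for all of them, except with probability $2^{-r/2}$.

Suppose that it holds for all of them and that $E$ holds. Fix the bits in $P_{\ell+1}$, and consider the partial gates $g$ of a gate of depth $\ell+1$ in order. By induction, the set $J$ of remaining variables on which $g$ depends has size at most $3s$.

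The partial gate $g$ has at most $K$ heads, and at most $2^{3s}$ assignments are supported on $J$. The number of blocks that are pivotal for at least one of the corresponding lists is at most
$$K\,2^{3s}q^{1/100}\le q^{3/100}<N .$$
So some block $b$ of the segment is pivotal for none of them. Zeroing $b$ leaves the value of $g$ unchanged on every assignment supported on $J$. A restriction of $g^b$, and hence $g^b$ itself, therefore depends on every variable in $J$. By $E$, we have $|J|\le s$. This establishes $I_{\ell+1}$ and proves (6).

It follows that $I_D$ holds with probability $1-o(1)$. Let $g$ now be the output gate, and choose a block $b$ uniformly from segment $D+1$, independently of everything else. On $I_D$, zeroing $b$ changes the output with probability at most $s/N=o(1)$. By the second assertion of Lemma 5.5, also zeroing every bit after $b$ changes the output with probability $o(1)$.

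After both changes, the labels are independent of the values of $\pi$ in layer $T$. The output is then a target with probability at most $1/q$. ∎

### A.8 Proof of Theorem 5.8

Apply Lemma 5.3 to the row player. Add a bottom layer that computes each payoff from at most two labels, and let the output gate return the vertex of the sampled action. The resulting random circuit has
$$D\le4d+2,\qquad K=O(B^2\log^2m),\qquad\log M=O(\log S+d\log K+\log m).$$
Since $\log q=\Theta(\log m)$, condition (3) with a small enough $c$ implies (2).

Theorem 5.7 applies to each realization of the circuit. By Lemma 5.3, the expected mass that $h_1(u)$ places on actions whose vertex is a target is at most $15\cdot o(1)$. By Markov's inequality, this mass is at most $0.01$ with probability $1-o(1)$.

Lemma 5.2 now gives the assertion about total variation distance. In particular, $h(u)$ is a $2\epsilon_0$-NE with probability $o(1)$. Hence $L_{\mathcal D_m}(h)\ge(1-o(1))\,2\epsilon_0>\epsilon_0$. ∎

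### A.9 Proof of Theorem 5.9

By [17], for fixed $n$ and $\epsilon$ there is $k=O(\log m)$ such that every game has an $\epsilon/4$-NE in which each player mixes uniformly over a list of $k$ actions, with repetition allowed. Let $\Sigma$ be the set of all $m^{nk}$ tuples of such lists. Put
$$\gamma=\epsilon/4,\qquad\beta=\gamma^{-1}\ln|\Sigma|,\qquad\lambda=\gamma^{-1}\ln(4nm/\gamma).$$
Draw independent standard Gumbel biases $G_\sigma$ for $\sigma\in\Sigma$. The five layers are as follows.

1. For each $\sigma,i,a$, compute $u_i(a,\sigma_{-i})-u_i(\sigma)$. This reads at most $2k^n$ payoffs.
2. Take the maximum over $i$ and $a$, which gives $\operatorname{NashApr}(\sigma,u)$.
3. Compute $y_\sigma=G_\sigma-\beta\operatorname{NashApr}(\sigma,u)$.
4. For each $i$, $j\le k$ and $a$, take the maximum of $y_\sigma$ over the tuples in which entry $j$ of player $i$'s list is $a$.
5. Multiply by $\lambda$. This gives $k$ logit vectors for each player.

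The size is $m^{O(\log m)}$ and the gain is $O(\log^nm)$.

Fix a game, and let $\sigma^*$ maximize $y_\sigma$. It has law $\operatorname{softmax}(-\beta\operatorname{NashApr}(\cdot,u))$. The Gibbs variational principle gives
$$\mathbb E\operatorname{NashApr}(\sigma^*,u)\le\epsilon/4+\beta^{-1}\ln|\Sigma|=\epsilon/2 .$$

Lowering one score by $\gamma$ multiplies its winning probability by at least $e^{-\gamma}$. Summing over $\Sigma$, the winner leads by at least $\gamma$ with probability at least $e^{-\gamma}\ge1-\gamma$. In that event, the output is within $\ell_1$-distance $2nme^{-\lambda\gamma}=\gamma/2$ of $\sigma^*$, which adds at most $\gamma$ to the loss.

The expected loss over the biases is therefore at most $\epsilon/2+2\gamma=\epsilon$ on every game. Averaging over $u\sim\mathcal D$ shows that some fixed choice of biases has risk at most $\epsilon$. ∎

### A.10 Proof of Corollary 6.1

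Round the payoffs of $u\sim\mathcal D_m$ to the input precision. For large $m$, an $\epsilon_0$-NE of the rounded game is a $2\epsilon_0$-NE of $u$. Each input bit is a function of at most two labels, and each Boolean gate is a gate with one head.

Add gates with $O(\log m)$ heads that assemble the row player's probabilities $p_a$ from their bits. Then add one head with scores $\ln p_a+G_a$, which samples a row action. By Lemma 5.2, its vertex is a target with probability at least $0.99-o(1)$.

If the Boolean circuit had size below $m^{c\log m}$ for a small enough $c$, this selection circuit would satisfy (2). That contradicts Theorem 5.7. ∎

### A.11 Proof of Corollary 6.3

Apply Lemma 6.2 with $\delta=2\epsilon_0$ and with $\epsilon'=(1+\epsilon)/2$ in place of $\epsilon$. Draw $u\sim\mathcal D_{m_0}$ with $m_0=\lfloor m^{1/(2t)}\rfloor$. Form $u'$, and duplicate actions until each player has $m$.

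Each payoff of $u'$ depends on at most $2nt$ labels, and $\log m_0=\Theta(\log m)$. So for small $c$, the argument of A.8 applies to each player $i$ and each coordinate $\ell\le t$. It shows that $h_i(u')$ places expected mass $o(1)$ on actions whose $\ell$-th row vertex is a target.

Outside an event of probability $o(1)$, Lemmas 5.2 and 6.2 imply that in every $\epsilon'$-NE one of these $nt$ masses is at least $0.99/\rho$. By Markov's inequality, $h(u')$ is an $\epsilon'$-NE with probability $o(1)$. Its risk is therefore at least $(1-o(1))\epsilon'>\epsilon$. ∎
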